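# Which Avoidance Components Can Be Summed? Sharp Construction Rules for Dynamic Fabrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic fabrics avoid moving obstacles by summing components, each designed in the frame of one obstacle. We ask when this sum is still collision-free, for a holonomic robot in continuous time without actuation limits. For energized components it need not be. Two components, each safe on its own, can lead a robot into smoothly moving walls from an open set of initial states, although escape is always possible. We then give a rule on the individual component that guarantees avoidance of any number of overlapping, moving obstacles, provided that the scene has bounded derivatives and an escape velocity field.

The rule is sharp for components that generate no energy and have metric $ad^{-p}$ and geometry $\ddot d=kd^{-s}\dot d^2$ near contact, with $p,s\ge1$. Their sums are safe in all such scenes, unbounded ones included, if and only if $s\ge p$, with $k>1$ in addition when $s=1$. They remain safe under bounded errors in the obstacle accelerations if and only if $s\ge\max(p,2)$.

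## I. Introduction

Consider a manipulator working next to a person whose arm is represented by a chain of overlapping spheres. As the person moves, the sphere closest to the robot keeps changing. Dynamic fabrics, introduced by Spahn, Wisse and Alonso-Mora [1], assign one component to each pair of link and sphere. The component is designed in relative coordinates, energized, pulled back and added to the others.

For static obstacles, summation is harmless because the sum conserves the sum of the energies. For moving obstacles, each energy belongs to a different frame, and one component can do work on another. Guaranteed avoidance of moving obstacles is announced in [1], but the theorems there concern a single reference trajectory. This leaves a basic question: *which components keep their guarantee when they are summed?*

We answer it completely for the power-law family used to tune fabrics [4]. Near contact, a component on the clearance $d$ has metric $ad^{-p}$ and geometry $\ddot d=kd^{-s}\dot d^2$, and it acts only while $\dot d<0$. Suppose that $p,s\ge1$ and that the component is passive, meaning that it never generates energy. With the terms defined in Section III, the answer is as follows.

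| Class of scenes | All sums are safe if and only if |
|---|---|
| Bounded polytopes with translating faces | $s>1$ or $k\ge p$ |
| All escapable scenes | $s\ge p$, and $k>1$ if $s=1$ |
| All escapable scenes, with bounded acceleration errors | $s\ge\max(p,2)$ |

Energizing such a component always produces $s=1$ and $k=p/2$. This is half of the repulsion required by the first row.

Our contributions are:

1. We prove a construction rule, not restricted to power laws, under which avoidance survives summation. It does not depend on the number of obstacles, their speed or the robot's kinematics.
2. We show that a slightly stronger rule makes obstacle accelerations unnecessary.
3. We prove by explicit scenes that every threshold in the table is exact. For the energized metric $d^{-2}$, two smoothly moving walls cause collisions from an open set of initial states. Two sinusoidally moving walls make the inverse clearance grow like a tower of exponentials.

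## II. Related Work

### A. Riemannian motion policies and fabrics

Metrics that grow near an obstacle and act only on approach are used in RMPflow [6], in pullback bundle dynamical systems [7] and in fabrics [2], [3]. The stability results in these works concern static environments. Moving obstacles are evaluated experimentally in [3].

The dynamic pullback is due to [1]. It is applied to several robots in [5], where it is noted that the acceleration term is often dropped. In [4], the exponents $p$ and $s$ are tuned independently between $1$ and $5$. Recent results on several barriers treat geodesics of summed static penalty metrics [8] and pairwise disjoint obstacles [9]. We know of no earlier avoidance theorem or counterexample for sums of fabric components with overlapping, independently moving obstacles.

### B. Time-varying constraints

Other controllers can enforce moving constraints, for instance barrier-function programs [10] and prediction-correction interior-point flows [11]. Our question concerns the closed-form sum of components that are homogeneous of degree two in the relative velocity.

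Several of our tools have relatives elsewhere. A uniform escape direction is a familiar hypothesis for unilateral constraints [12]. Writing a barrier force as a time derivative is related to the Legendre coordinates of Hessian metrics [13]. Smooth data with accumulating oscillations are a classical source of counterexamples in impact dynamics [14]. Energy transfer from moving walls is known as Fermi acceleration, see for example [15].

## III. Background

Dots denote total time derivatives, and primes denote derivatives of functions of one variable. We write $v=\dot q$ and $\nabla=\partial_q$. The positive constants $c$ and $C$ may change from line to line.

### A. Scenes

A *scene* consists of clearances $d_1,\dots,d_m$, functions of $(t,q)\in[0,T]\times\mathbb R^n$. Its free set is $\mathcal F=\{d_i>0\text{ for all }i\}$. We assume that the $d_i$ are smooth near $\overline{\mathcal F}$ and have bounded first and second derivatives on $\mathcal F$. The standard example is $d_i=\|\phi_i(q)-\tilde x_i(t)\|-\varrho_i$, with forward kinematics $\phi_i$ and obstacle trajectory $\tilde x_i$.

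A *field* is a $C^1$ map $w:\mathcal F\to\mathbb R^n$ that is bounded together with its first derivatives. A robot moving with velocity $w$ changes its clearances at the rates
$$g_i=\partial_td_i+\nabla d_i^Tw .$$

**Definition III.1.** A scene is *escapable* if there are a field $w$ and $\gamma,\delta>0$ such that $g_i\ge\gamma$ wherever $d_i<\delta$.

If $\mathcal F$ is bounded, a partition of unity shows that a pointwise condition suffices: at every point of $\overline{\mathcal F}$, some velocity gives all vanishing clearances a positive rate. The gradients $\nabla d_i$ need not be linearly independent.

**Definition III.2.** A scene is *polytopic* if $d_i=b_i^Tq-r_i(t)$ with constant $b_i$, the set $\mathcal F$ is bounded, and a free configuration exists at every time.

Polytopic scenes are escapable. By convexity there is a smooth curve $q_0(t)$ with $\rho_i(t):=d_i(t,q_0(t))>0$ for all $i$. The field $w=\dot q_0+K(q_0-q)$ gives
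$$g_i=\dot\rho_i+K(\rho_i-d_i).\tag{1}$$
For large $K$, this is at least $1$ wherever $d_i<\frac12\min_{j,t}\rho_j(t)$.

### B. Avoidance components

A *component* is a pair $(M,N)$ of smooth nonnegative functions on $(0,\infty)$ such that $M$, $M'$ and $N$ are bounded on $[\delta,\infty)$ for each $\delta>0$. It defines the spec
$$\chi\,\big(M(d)\ddot d-N(d)\dot d^2\big)=0,$$
where $\chi=1$ if $\dot d<0$ and $\chi=0$ otherwise. Thus $M$ is the metric and $\ddot d=(N/M)\dot d^2$ is the geometry.

In one dimension, the projector in the energization formula of [1], [2] is zero. Energization with the energy $\frac12\chi M\dot d^2$ therefore returns its Euler–Lagrange spec, $N=-M'/2$, whatever geometry was designed.

**Definition III.3.** A component is *energized* if $N=-M'/2$, and *passive* if $N\ge-M'/2$ on $(0,\infty)$. Its *surplus* is
$$R=N+M'.$$
It is of *type* $(p,s,k)$ if $M=ad^{-p}$ and $N=kd^{-s}M$ for all small $d$, where $a,k>0$ and $p,s\ge1$.

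### C. The summed fabric

All other behavior is collected in a base spec $G(t,q)\ddot q+f(t,q,v)$. The matrix $G$ is smooth, symmetric, uniformly positive definite, and bounded with its first derivatives. The force $f$ is locally Lipschitz and satisfies
$$\|f\|\le C(1+\|v\|^2),\qquad v^Tf\ge\tfrac12v^T\dot Gv-C(1+\|v\|^2).\tag{2}$$
This allows the Euler–Lagrange terms of $G$, zero-work terms of quadratic growth, moving goal potentials with bounded gradient, and bounded damping matrices.

Write $M_i=M(d_i)$, and likewise $N_i$, $R_i$ and $M_i'$. Let
$$\sigma_i=\max(-\dot d_i,0),\qquad P_i=M_i\sigma_i$$
be the approach speed and the momentum of component $i$. Together, the dynamic and standard pullbacks substitute the total derivatives of $d_i(t,q)$ into the spec and multiply it by $\nabla d_i$. Since $\dot\sigma_i=-\chi_i\ddot d_i$ almost everywhere, the summed fabric is
$$G\ddot q+f=\sum_i\mu_i\nabla d_i,\qquad \mu_i=M_i\dot\sigma_i+N_i\sigma_i^2.\tag{3}$$

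A *solution* is a curve in $\mathcal F$ with locally absolutely continuous velocity that satisfies (3) almost everywhere.

**Definition III.4.** The fabric is *safe* if, along every solution on an interval $[0,T')$ with $T'\le T$, the speed is bounded and all clearances are bounded away from zero.

## IV. Derivation of the Construction Rule

We first write the avoidance force in two ways. Combining them gives an energy balance in the frame of an escape field, from which the rule follows.

### A. Two forms of the avoidance force

Almost everywhere, $\dot P_i=M_i\dot\sigma_i-M_i'\sigma_i^2$, and $\mu_i=0$ where $\sigma_i=0$. Hence
$$\mu_i=\dot P_i+R_i\sigma_i^2,\tag{4}$$
$$-\mu_i\dot d_i=\frac{d}{dt}\Big(\tfrac12M_i\sigma_i^2\Big)+\big(N_i+\tfrac12M_i'\big)\sigma_i^3.\tag{5}$$
Equation (5) explains the term passive. Equation (4) shows that a component with negative surplus gains momentum even while it exerts no force.

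**Lemma IV.1.** Every initial state in $\mathcal F$ has a unique maximal solution. If the fabric is safe, a solution starting at $t=0$ exists on all of $[0,T]$.

*Proof.* The momentum $z=Gv-\sum_iP_i\nabla d_i$ is the $v$-gradient of the strongly convex function $\frac12v^TGv+\frac12\sum_iM_i\sigma_i^2$. It is locally Lipschitz in $(t,q,v)$, so $v$ is a locally Lipschitz function of $(t,q,z)$. By (4), equation (3) is equivalent to
$$\dot q=v,\qquad \dot z=\dot Gv-f+\sum_i\Big(R_i\sigma_i^2\nabla d_i-P_i\tfrac{d}{dt}\nabla d_i\Big).$$
The right-hand side is locally Lipschitz. Safety confines $(t,q,z)$ to a compact subset of its domain. ∎

### B. Energy in an escape frame

For a field $w$, define
$$V=\tfrac12(v-w)^TG(v-w)+\sum_i\Big(\tfrac12M_i\sigma_i^2+g_iP_i\Big).\tag{6}$$
The term $g_iP_i$ accounts for the mismatch between the frame $w$ and the frame of obstacle $i$.

**Lemma IV.2 (Energy balance).** Let the components be passive and let $\delta>0$. Along every solution,
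$$\dot V\le C(1+\|v\|^2)+\sum_{i:\,d_i<\delta}\big(\dot g_iP_i-g_iR_i\sigma_i^2\big).\tag{7}$$
If $g_i\ge0$ wherever $d_i<\delta$, there is a constant $C_0$ such that
$$V+C_0\ge c\Big(1+\|v\|^2+\sum_iM_i\sigma_i^2+\sum_{i:\,d_i<\delta}g_iP_i\Big).\tag{8}$$

*Proof.* The quantities $\dot G$, $\dot w$, $\dot g_i$ and $\dot d_i$ are $O(1+\|v\|)$, and $\nabla d_i^T(v-w)=\dot d_i-g_i$. By (2) and (3),
$$\frac{d}{dt}\,\tfrac12(v-w)^TG(v-w)\le\sum_i\mu_i(\dot d_i-g_i)+C(1+\|v\|^2).$$
By (5) and passivity, $\mu_i\dot d_i\le-\frac{d}{dt}(\frac12M_i\sigma_i^2)$. By (4),
$$-\mu_ig_i=-\frac{d}{dt}(g_iP_i)+\dot g_iP_i-g_iR_i\sigma_i^2 .$$
This gives (7) with the sum taken over all $i$. The terms with $d_i\ge\delta$ are $O(1+\|v\|^2)$, because $M$ and $R$ are bounded there.

For (8), the terms with $d_i\ge\delta$ satisfy $\frac12M_i\sigma_i^2+g_iP_i\ge\frac14M_i\sigma_i^2-M_ig_i^2$, and $M_ig_i^2$ is bounded. ∎

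We first record the case in which one frame moves with all nearby obstacles.

**Proposition IV.3.** Let the components be passive with $\int_0\sqrt M=\infty$. If some field satisfies $g_i=0$ wherever $d_i<\delta$, the fabric is safe.

*Proof.* The sum in (7) vanishes. By (8) and Grönwall's inequality, $v$ and $\sqrt{M_i}\,\sigma_i$ are bounded. The latter bounds the time derivative of $\int_{d_i}^1\sqrt M$ from above. ∎

In particular, an energized component with $p\ge2$ is safe against a single translating wall, with $w$ equal to the wall's velocity. When two overlapping obstacles approach at different speeds, no such field need exist.

### C. Safety of sums

**Theorem IV.4 (Construction rule).** Let each component be passive, with $R\ge0$ near $0$ and $\int_0(M+\sqrt R)=\infty$. Then:

(a) The fabric is safe in every polytopic scene.

(b) If in addition $R\ge cM^2$ near $0$, the fabric is safe in every escapable scene.

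Different clearances may carry different components.

*Proof.* Take an escape field, using the field of (1) in case (a). Decrease $\delta$ until the hypotheses on $R$ hold on $(0,\delta)$. We estimate $\dot g_iP_i$ for $d_i<\delta$, where $g_i\ge\gamma$.

In case (a), $\dot g_i=\ddot\rho_i+K\dot\rho_i-K\dot d_i$. By (8),
$$\dot g_iP_i\le CP_i+KM_i\sigma_i^2\le C(V+C_0).$$
In case (b), Young's inequality gives
$$\dot g_iP_i\le C(1+\|v\|)M_i\sigma_i\le\tfrac\gamma2R_i\sigma_i^2+C(1+\|v\|^2).$$
In both cases, (7) and (8) yield
$$\dot V+\frac\gamma2\sum_{i:\,d_i<\delta}R_i\sigma_i^2\le C(V+C_0).\tag{9}$$
Grönwall's inequality bounds $V$. Hence $v$ is bounded, and so is $P_i$ where $d_i<\delta$. Integrating (9) also bounds $\int_{\{d_i<\delta\}}R_i\sigma_i^2\,dt$.

Let $\Theta(d)=\int_d^\delta(M+\sqrt R)$ for $d<\delta$, and $\Theta(d)=0$ otherwise. Almost everywhere,
$$\frac{d}{dt}\Theta(d_i)\le\big(P_i+\sqrt{R_i}\,\sigma_i\big)\,\mathbf 1_{\{d_i<\delta\}}.$$
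By the Cauchy–Schwarz inequality, the right-hand side has a bounded integral. Since $\Theta(d)\to\infty$ as $d\to0$, each $d_i$ is bounded away from zero. ∎

The escape field appears only in the proof. The robot never computes it.

## V. Extension to Unknown Accelerations

### A. Safety under acceleration errors

The dynamic pullback uses the obstacle acceleration. If it is omitted or estimated, the value of $\ddot d_i$ used by the planner has a bounded error. We model this by replacing $\mu_i$ in (3) with $\mu_i+M_ie_i$, where $e_i(t)$ is measurable, bounded, and zero whenever $\dot d_i>0$. This includes Filippov solutions on the switching sets $\dot d_i=0$.

We call the fabric *robustly safe* if Definition III.4 holds for all such solutions. The added force $M_ie_i$ can be unbounded near contact.

**Theorem V.1.** Let each component satisfy the hypotheses of Theorem IV.4(b). Suppose also that $M'\le0$ and $RM\ge c(M')^2$ near $0$. Then the fabric is robustly safe in every escapable scene.

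*Proof.* Decrease $\delta$ until the new hypotheses hold on $(0,\delta)$. The errors add to the right-hand side of (9) the term
$$\sum_iM_ie_i(\dot d_i-g_i)\le C\sum_iM_i(\sigma_i+1)\le C\sum_i\big(M_i\sigma_i^2+M_i\big).$$
Where $d_i\ge\delta$, we have $\dot M_i\le C(1+\|v\|)$. Where $d_i<\delta$,
$$\dot M_i\le|M_i'|\sigma_i\le C\sqrt{R_iM_i}\,\sigma_i\le\tfrac\gamma4R_i\sigma_i^2+CM_i .$$
Thus $V+\sum_iM_i$ satisfies (9) with $\gamma/4$ in place of $\gamma/2$. The rest of the proof of Theorem IV.4 applies unchanged. ∎

### B. Construction procedure

The results suggest the following design.

1. Choose $a,k>0$, $p\ge1$ and $s\ge\max(p,2)$.
2. For each clearance, use the metric $M=ad^{-p}$ and the geometry
$$\ddot d=\Big(\frac{p}{2d}+\frac{k}{d^s}\Big)\dot d^2,$$
both active only while $\dot d<0$.
3. Do not energize this component.
4. Apply the dynamic and standard pullbacks, with or without obstacle accelerations, and add the result to the base spec.

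The first term of the geometry is the Euler–Lagrange term. It makes the component passive at all distances. The second term, which energization would remove, makes $R$ of order $d^{-p-s}$ near contact, so Theorem V.1 applies.

## VI. Counterexamples and Sharpness

We now study four scenes. The first shows that energized components fail on an open set of initial states. The others establish the thresholds. Unless stated otherwise, $G=I$ and $f=0$.

### A. Scene 1: Two walls that overtake each other

Let $n=1$, $G=1$ and $d_i=q-r_i(t)$ for $i=1,2$, with $|\dot r_i|\le1$. Both walls lie on the same side of the robot, and $w=2$ is an escape field. Each wall carries the energized component $M=d^{-2}$, $N=d^{-3}$, which is safe on its own by Proposition IV.3. We allow any locally Lipschitz force with $|f|\le F(1+|v|)$, so that damping and goal attraction are included. Put
$$Y=P_1+P_2-v .$$

**Theorem VI.1.** There is a constant $Y_*$, depending only on $F$, such that the following holds whenever $0<q(0)<1$ and $Y(0)>Y_*$.

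(a) Let $T=1/(2\pi)$, $\tau=T-t$ and $r_1=-r_2=\frac12e^{-1/\tau}\sin(1/\tau)$, which extend smoothly to $t=T$. Then the robot reaches a wall at or before time $T$.

(b) Let $r_1=-r_2=\frac12\sin t$ and $j\ge1$. Unless a collision has already occurred, the smaller clearance at time $j\pi+1$ is at most $1/\exp^{\circ j}(1)$, where $\exp^{\circ j}$ is the $j$-fold iterated exponential.

These initial states form an open set. It contains every state at rest that is close enough to the walls.

Since $R=-d^{-3}$, equation (4) gives
$$\dot Y=\sum_i\sigma_i^2/d_i^3+f.\tag{10}$$
If $Y\ge2$, then $v<\max_i\dot r_i\le1$, because otherwise $Y=-v\le1$. In that case $|v|\le1+\max_i\sigma_i$. So, as long as $Y\ge2$ and $d_1,d_2\le D$,
$$\dot Y\ge\tfrac12\sum_i\sigma_i^2/d_i^3-C.\tag{11}$$
In this subsection, constants depend only on $F$ and $D$. The next lemma describes a single overtaking.

**Lemma VI.2.** Let $\varepsilon,\ell\in(0,1]$. Suppose that $r_1(t_0)=r_2(t_0)$ and that $\dot r_2-\dot r_1\ge\varepsilon$ on $I=[t_0-\ell,t_0+\ell]$. Consider a solution on $I$ with $d_1,d_2\le D$, and set $Y_0=Y(t_0-\ell)$. If $\Lambda=Y_0\varepsilon\ell^2$ is large enough, then
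$$d_2(t_0+\ell)\le De^{-c\sqrt\Lambda},\qquad Y(t_0+\ell)\ge Y_0e^{c\sqrt\Lambda}.$$

*Proof.* By (11), $Y\ge Y_0/2\ge2$ on $I$. Hence $\sigma_2=\dot r_2-v>0$ and $\sigma_1\le\sigma_2$. Moreover, $\sigma_2\ge\varepsilon$ whenever $\sigma_1>0$.

We have $Y=P_1+P_2+\sigma_2-\dot r_2$ and $\sigma_2\le D^2P_2$. If $\sigma_1=0$ or $t\ge t_0$, then $P_1\le P_2$, and therefore
$$cY\le P_2\le2Y.\tag{12}$$

*Component 1 is released.* For $t\ge t_0$, we have $\frac{d}{dt}(1/d_2)=P_2\ge cY_0$. From time $t_0+\ell/3$ on, this gives
$$d_2\le\frac{C}{Y_0\ell}=\frac{C\varepsilon\ell}{\Lambda}\le\frac{\varepsilon\ell}{3}.$$
The clearance $d_2$ stays positive, never increases, and decreases at rate at least $\varepsilon$ while $\sigma_1>0$. So $\sigma_1=0$ on a subset of $[t_0+\ell/3,t_0+\ell]$ of measure at least $\ell/3$.

*The clearance then decays quickly.* Let $t$ belong to this subset, and let $[t_1,t]\subset I$ be the longest interval ending at $t$ on which $\sigma_1=0$. There, $P_2-Y=v$, and (10) and (12) give
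$$\Big|\frac{d}{dt}\log(Yd_2)\Big|=\frac{|vP_2d_2+f|}{Y}\le C(1+\sigma_2).$$
The integral of the right-hand side is bounded, since $\int_I\sigma_2\le D$. By (12), the rate $\sigma_2/d_2=P_2d_2$ therefore changes by at most a constant factor on $[t_1,t]$. There are two cases at $t_1$:

- If $t_1=t_0-\ell$, then $d_2\ge r_1-r_2\ge\varepsilon\ell$, so $\sigma_2/d_2\ge c\Lambda/\ell$.
- Otherwise $\sigma_2(t_1)\ge\varepsilon$ by continuity, so $\sigma_2/d_2=\sqrt{\sigma_2P_2}\ge c\sqrt\Lambda/\ell$.

It follows that $\int_{t_0}^{t_0+\ell}(\sigma_2/d_2)\,dt\ge c\sqrt\Lambda$, which gives the first claim. For $t\ge t_0$, (11) and (12) give $\frac{d}{dt}\log Y\ge c\,\sigma_2/d_2-C$. The second claim follows after decreasing $c$. ∎

*Proof of Theorem VI.1.* We apply the lemma on disjoint windows around successive crossings, exchanging the indices each time. Let $\Lambda_j$ be the value of $\Lambda$ at crossing $j$. By (11), $Y$ loses at most a constant before the first window and between consecutive windows. For large $Y_*$, induction then keeps $Y\ge2$, and hence $v<1$, as long as the solution exists.

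(a) We may take $D=2$. The crossings occur at $1/\tau=j\pi$, $j\ge3$, and
$$\dot r_1-\dot r_2=\tau^{-2}e^{-1/\tau}\big(\cos(1/\tau)-\sin(1/\tau)\big).$$
With $\ell_j=(2j\pi)^{-2}$, we have $|1/\tau-j\pi|<0.3$ on window $j$. So we may take $\varepsilon_j=e^{-j\pi}$. The ratios $\varepsilon_{j+1}\ell_{j+1}^2/(\varepsilon_j\ell_j^2)$ are bounded below, and thus
$$\Lambda_{j+1}\ge c\Lambda_je^{c\sqrt{\Lambda_j}}\ge2\Lambda_j .$$

If the solution exists on $[0,T)$, the lemma shows that its clearance has infimum zero. The same holds if the solution ends earlier. Otherwise Lemma IV.2, with $w=0$ and $\delta$ below that infimum, would bound the speed, and the solution could be continued. Finally, $q-t$ is decreasing and bounded below, so $q$ converges to a point of contact.

(b) Take $\ell=1$, $\varepsilon=1/2$ and $D=7$. The bound $D$ persists because $v<1$ and each window ends with a clearance below $1$. With $c$ from the lemma, we obtain $\Lambda_{j+1}\ge\frac12\Lambda_je^{c\sqrt{\Lambda_j}}$. The numbers $x_j=\frac c2\sqrt{\Lambda_j}$ then satisfy $x_{j+1}\ge e^{x_j}$. The clearance at time $j\pi+1$ is at most $De^{-2x_j}\le e^{-x_j}\le1/\exp^{\circ j}(1)$. ∎

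Part (b) shows that the defect matters even when crossings do not accumulate. After four overtakings, the clearance is below $10^{-10^6}$.

### B. Scene 2: A robot that never reacts

**Proposition VI.3.** A component of type $(p,1,k)$ with $k<p$ is unsafe in some polytopic scene with $n=1$. If $k\ge1$, the scene can be chosen so that the robot stays at rest while walls advance monotonically from one side and reach it.

*Proof.* First let $k<1$. Take static walls at $0$ and $1$, and start near $0$ with $v<0$. Then $(1+M)\ddot d=N\dot d^2$, so $\ddot d\le k\dot d^2/d$. Hence $\sigma d^{-k}$ is nondecreasing, and $d$ reaches zero in finite time.

Now let $1\le k<p$. Set
$$\kappa=\frac{p-k}{p-1}\in(0,1],\qquad \varphi_j=\frac{a\,d_j^{1-p}}{p-1}.$$
While $d_j$ is small and decreasing, $P_j=\dot\varphi_j$, and (4) becomes
$$\mu_j=\ddot\varphi_j-\kappa\,\dot\varphi_j^2/\varphi_j .$$
We construct increasing functions $\varphi_j$ that blow up at $t=1$ while $\sum_j\mu_j=0$.

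Choose a positive trigonometric polynomial $\xi$ with
$$\xi'\ge-\xi,\qquad \Gamma^2:=\int_0^{2\pi}(\xi')^2\Big/\int_0^{2\pi}\xi^2>\frac3\kappa .$$
To obtain one, take a smooth $2\pi$-periodic function with values in $[0,1]$ and slope at least $-1/2$ that rises by $1$ on a very short interval. Then approximate its exponential in $C^1$.

Let $J>2\deg\xi$ and $\xi_j=\xi(\theta+2\pi j/J)$ for $j=1,\dots,J$. A trigonometric polynomial of degree less than $J$ has a constant sum over these shifts. After scaling $\xi$, we therefore have, for every $\theta$,
$$\sum_j\xi_j^2=1,\qquad\sum_j\xi_j\xi_j'=0,\qquad\sum_j(\xi_j')^2=\Gamma^2 .$$

With $\tau=1-t$, put $U=U_0e^{1/\tau}$ and $W=\dot U/U=\tau^{-2}$. Define
$$\varphi_j=U\xi_j^2,\qquad \dot\theta=\frac{W\sqrt{1-\kappa+2\tau}}{2\Gamma\sqrt\kappa}.$$
Since $0<\dot\theta<W/2$, we have $\dot\varphi_j=U\xi_j(W\xi_j+2\dot\theta\xi_j')>0$. Furthermore,
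$$\sum_j\mu_j=U\big(\dot W+(1-\kappa)W^2-4\kappa\Gamma^2\dot\theta^2\big)=0 .$$

For large $U_0$, the corresponding clearances $d_j(t)$ lie in the power-law range. Each equals $e^{-1/((p-1)\tau)}$ times a function whose derivatives grow at most like powers of $1/\tau$. Hence $d_j$ extends smoothly by zero to $t=1$.

Place walls at $r_j(t)=-d_j(t)$, and close the free space by a static wall at $q=1$. The interval $(0,1)$ is always free, so the scene is polytopic. The curve $q\equiv0$ solves (3) and is in contact at $t=1$. ∎

Since this robot is at rest, damping of $\dot q$ does not affect the example.

### C. Scene 3: Curved walls

With curved obstacles, a nonnegative surplus no longer suffices. The next example uses an unbounded configuration space.

**Proposition VI.4.** Let the component have type $(p,s,k)$ with $p>s$ or $p=s=k=1$. There is an escapable scene with three clearances on $\mathbb R^2$ in which a solution reaches infinity in finite time while all its clearances tend to zero. Every derivative of positive order of the clearances is bounded.

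*Proof.* Write $q=(x,y)$. We prescribe a motion along $y=0$ with speed $\nu(x)$, prescribe its clearances, and then construct walls that produce it.

*The motion.* If $p>s$, choose $\beta>0$ with $\beta(s-1)<1<\beta(p-1)$, and set
$$\Delta(x)=x^{-\beta},\qquad \nu(x)=x^{1+\epsilon},\qquad \epsilon=\min\{\beta,\ \beta(p-1)-1\}.$$
If $p=s=k=1$, set $\Delta(x)=e^{-x^2}$ and $\nu(x)=x^2$.

The motion starts at a large $x_0$ and passes $x$ at time $\hat t(x)=\int_{x_0}^x1/\nu$. In both cases $T=\hat t(\infty)$ is finite. For $j=1,2,3$, we prescribe the decreasing clearances
$$D_j(x)=\Delta(\zeta_j(x)),\qquad \zeta_j(x)=x+\tfrac12\sin(x+2\pi j/3).$$

*The forces.* Along the motion, $\sigma_j=\nu|D_j'|$. Define
$$A=M(\Delta)|\Delta'|,\qquad B=\Delta''/\Delta'+k\Delta^{-s}|\Delta'|.$$
Substitution into (3) gives $\mu_j=\nu^2A\,\eta_j$, where
$$\eta_j=\frac{A(\zeta_j)}{A(x)}\Big(\zeta_j''+\zeta_j'\frac{\nu'}{\nu}+(\zeta_j')^2B(\zeta_j)\Big).$$
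In the first case,
$$A=a\beta x^{\beta(p-1)-1},\qquad B=-\frac{\beta+1}{x}+k\beta x^{\beta(s-1)-1}.$$
In the second case, $A=2ax$ and $B=1/x$.

In both cases, $D_j$, $\hat t$, $\sigma_j$, $\nu'/A$ and $\eta_j$ are bounded together with all their derivatives. Also, $\eta_j=-\frac12\sin(x+2\pi j/3)+o(1)$ as $x\to\infty$. Hence $\sum_j\eta_j\to0$ and $S:=\sum_j\eta_j^2\to3/8$.

*The walls.* Define
$$\alpha_j=-\frac{\eta_j}{S}\sum_l\eta_l,\qquad u_j=\sigma_j+\frac{\nu'\eta_j}{AS}.$$
For large $x_0$, we have $|\alpha_j|<1/2$, and the $D_j$ lie in the power-law range. Extend $D_j$, $\alpha_j$, $u_j$ and $\hat t$ to $x\in\mathbb R$, keeping them bounded with all derivatives and keeping $|\alpha_j|\le1/2$. Set
$$d_j(t,x,y)=D_j(x)+y+\alpha_j(x)\tanh y-u_j(x)\big(t-\hat t(x)\big).$$
All derivatives of positive order are bounded, and $\partial_yd_j\ge1/2$. So $w=(0,K)$ is an escape field for large $K$.

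On the prescribed motion,
$$d_j=D_j,\qquad \partial_xd_j=D_j'+\frac{u_j}{\nu}=\frac{\nu'\eta_j}{\nu AS},\qquad \partial_yd_j=1+\alpha_j .$$
Therefore
$$\sum_j\mu_j\partial_xd_j=\nu\nu'=\ddot x,\qquad \sum_j\mu_j\partial_yd_j=0=\ddot y .$$
The motion solves (3), and $D_j\to0$ as $t\to T$. ∎

### D. Scene 4: An ignored acceleration

**Proposition VI.5.** A component of type $(p,s,k)$ with $s<2$ is not robustly safe against a single accelerating wall.

*Proof.* Let $d=q-t^2/2$ and omit the wall's acceleration, which corresponds to $e=-1$ during approach. The equation is $(1+M)\ddot q=N\sigma^2$. For small $d$, it gives
$$\dot\sigma=1-\ddot q\ge1-kd^{-s}\sigma^2 .$$
On the curve $\sigma^2=d^s/(2k)$, the speed $\sigma$ increases while $d$ decreases. So the region $\sigma^2\ge d^s/(2k)$ is forward invariant. In this region $\dot d\le-d^{s/2}/\sqrt{2k}$, and $d$ reaches zero in finite time. ∎

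### E. Classification

**Theorem VI.6.** Let all clearances carry a passive component of type $(p,s,k)$, and let the base spec range over those of Section III-C.

1. The fabric is safe in all polytopic scenes if and only if $s>1$ or $k\ge p$.
2. It is safe in all escapable scenes if and only if $s\ge p$, with $k>1$ in addition when $s=1$.
3. It is robustly safe in all escapable scenes if and only if $s\ge\max(p,2)$.

*Proof.* We have $\int_0M=\infty$, and near contact
$$R=ad^{-p-1}\big(kd^{1-s}-p\big).$$
Thus $R\ge0$ near $0$ exactly under condition 1, and $R\ge cM^2$ near $0$ exactly under condition 2. Under condition 3, also $RM\ge c(M')^2$. Sufficiency follows from Theorems IV.4 and V.1.

If condition 1 fails, Proposition VI.3 applies. If condition 2 fails, then $p>s$, or $p=s=1$ and $k\le1$. Propositions VI.4 and VI.3 cover these cases. If condition 3 fails, Proposition VI.4 or VI.5 applies. ∎

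## VII. Conclusion

Avoidance of moving obstacles is not automatically preserved by the summation of fabrics. Energization enforces $N=-M'/2$. In the power-law family, translating walls require $N\ge-M'$ near contact, and general escapable scenes require a further margin of order $M^2$. With passivity and these margins, the guarantee can be checked one component at a time.

The results assume a holonomic robot, continuous time, unlimited actuation, and exact obstacle positions and velocities. They concern avoidance and do not assert convergence to a goal. They do not cover the non-holonomic least-squares step of [1] or the root-level speed control of [4]. The condition $s\ge p$ was shown to be necessary using an unbounded scene. Whether it can be weakened when the free set is bounded remains open.

## References

[1] M. Spahn, M. Wisse and J. Alonso-Mora, "Dynamic optimization fabrics for motion generation," arXiv:2205.08454.

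[2] N. D. Ratliff, K. Van Wyk, M. Xie, A. Li and M. A. Rana, "Optimization fabrics," arXiv:2008.02399.

[3] K. Van Wyk et al., "Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior," arXiv:2109.10443.

[4] M. Spahn and J. Alonso-Mora, "Autotuning symbolic optimization fabrics for trajectory generation," arXiv:2302.06922.

[5] S. Bakker, L. Knoedler, M. Spahn, W. Böhmer and J. Alonso-Mora, "Multi-robot local motion planning using dynamic optimization fabrics," arXiv:2310.12816.

[6] C.-A. Cheng et al., "RMPflow: A computational graph for automatic motion policy generation," arXiv:1811.07049.

[7] A. Bylard, R. Bonalli and M. Pavone, "Composable geometric motion policies using multi-task pullback bundle dynamical systems," arXiv:2101.01297.

[8] "Geodesic confinement and variational limits of Riemannian penalty metrics," arXiv:2612.11372.

[9] "Barrier-safe Poisson integrators for collision avoidance via symplectic realizations," arXiv:2612.08798.

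[10] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[11] M. Fazlyab, S. Paternain, V. M. Preciado and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, 2018.

[12] F. Bernicot and J. Venel, "Existence of solutions for second-order differential inclusions involving proximal normal cones," *J. Math. Pures Appl.*, 2012.

[13] F. Alvarez, J. Bolte and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, 2004.

[14] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, 2000.

[15] D. Karagulyan and J. Zhou, "Exponential Fermi acceleration in a switching billiard," arXiv:2110.11530.
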